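\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bfseries A Short Convergence Proof for Inexact Penalty
Decomposition Methods with Geometric Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
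\maketitle

{\small\noindent\textbf{Abstract.}
Kanzow and Lapucci showed that feasible accumulation points of their
inexact penalty decomposition method are AM-stationary for the
decomposed problem, and M-stationary under AM-regularity. We derive
this theorem from one identity and the fact that the residual of a
projection is a normal vector. The argument needs no optimality
conditions for the subproblems, no continuity of projections, and no
convexity. A direct estimate also replaces the contradiction arguments
used to prove that the inner iteration terminates.
\par\medskip\noindent\textbf{AMS subject classifications.}
49J53, 65K10, 90C30\par}

\section{Introduction}

This note deals with the optimization problem
\begin{equation}\label{P}
  \min_x \ f(x) \quad\text{s.t.}\quad G(x)\in C,\ x\in D.
\end{equation}
Here $\X$ and $\Y$ are Euclidean spaces, $f:\X\to\R$ and $G:\X\to\Y$
are of class $C^1$, and the sets $C\subseteq\Y$ and $D\subseteq\X$ are
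nonempty and closed.

Penalty decomposition methods impose the constraint $x\in D$ on a copy
$y$ of $x$ and penalize the other constraints. They were studied for
sparsity constraints by Lu and Zhang \cite{LZ} and, with inexact steps,
by Lapucci, Levato, and Sciandrone \cite{LLS}. Kanzow and Lapucci
\cite{KL} treated \eqref{P} for arbitrary $D$ and convex $C$. Their main
result \cite[Thms.\ 3.3 and 3.4]{KL} gives the stationarity of feasible
accumulation points in the sense of Mehlitz \cite{Me}. Its proof,
modelled on \cite{JKMW}, is the only one of this result known to us.
The recent analyses of related methods in \cite{JLSS,LSJ} follow a
similar pattern.

That proof first rewrites AM-stationarity in block form, using the
product rule for limiting normal cones. It then treats $D$ by the
first-order optimality condition of the $y$-subproblem, and $C$ by the
variational characterization and the continuity of convex projections.
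Our aim is to show that these steps can be dropped. Each iterate
already supplies nearest points in both constraint sets of the
decomposed problem. The two residuals are normal vectors, and the
single identity \eqref{key} then is the required AM-stationarity
relation. Since $C$ and $D$ are treated alike, $C$ need not be convex.

The gain is one of economy: the proof in \cite{KL} is also a direct
verification, and we use the same classical penalty multipliers. The
ingredients are known as well. Projection residuals are the proximal
normals of \cite[Ex.\ 6.16]{RW}. Freezing a nearest point in a squared
distance is the distance majorization of Chi, Zhou, and Lange
\cite{CZL}. Closest in viewpoint is De Marchi \cite{DM}, whose augmented
Lagrangian method measures stationarity at exactly minimized slack
variables and already admits nonconvex constraint sets.

Section~\ref{Sec:Prelims} contains the definitions and one elementary
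lemma. The main result is proved in Section~\ref{Sec:Alg}.
Section~\ref{Sec:Sub}, which is not needed for that proof, treats the
inner iteration, and Section~\ref{Sec:Concl} concludes. Statement
numbers of \cite{KL} refer to its arXiv version.

\section{Preliminaries}\label{Sec:Prelims}

Let $S$ be a nonempty closed subset of a Euclidean space. We write
$\dist_S(v)$ for the distance from $v$ to $S$, and $\Pi_S(v)$ for the
set of points of $S$ nearest to $v$. The \emph{limiting normal cone}
$\N_S(p)$ at $p\in S$ consists of all limits
\begin{equation}\label{normal}
  \lim_{j\to\infty} t_j(v^j-p^j)
  \quad\text{with}\quad v^j\to p,\quad p^j\in\Pi_S(v^j),\quad t_j\ge0,
\end{equation}
and $\N_S(p):=\emptyset$ for $p\notin S$. This is the cone
$\N_S^{\lim}(p)$ as defined in \cite{KL}. For convex $S$ it is the
normal cone of convex analysis \cite[Thm.\ 6.9]{RW}, so one symbol
suffices. Clearly $\N_\X(x)=\{0\}$.

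\begin{lemma}\label{Lem}
Let $S$ and $T$ be nonempty closed subsets of Euclidean spaces.
\begin{itemize}
\item[(a)] If $p\in\Pi_S(v)$ and $t\ge0$, then $t(v-p)\in\N_S(p)$.
\item[(b)] $\N_{S\times T}(p,p')\subseteq\N_S(p)\times\N_T(p')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $v^j:=p+(v-p)/j$. Every $a\in S$ satisfies
\[
  \|a-v^j\|\ge\|a-v\|-\|v-v^j\|\ge\|p-v\|-\|v-v^j\|=\|p-v^j\|,
\]
so we may take $p^j:=p$ and $t_j:=jt$ in \eqref{normal}.

(b) Since $\Pi_{S\times T}(v,v')=\Pi_S(v)\times\Pi_T(v')$, it suffices
to read \eqref{normal} componentwise.
\end{proof}

The notions of \cite[Defs.\ 2.1--2.3]{KL} can all be stated in terms of
the sets
\[
  \M(x,z):=G'(x)^*\N_C\big(G(x)-z\big)+\N_D(x).
\]

\begin{definition}\label{Def}
A feasible point $\bar x$ of \eqref{P} is
\begin{itemize}
\item[(a)] \emph{M-stationary} if $-\nabla f(\bar x)\in\M(\bar x,0)$;
\item[(b)] \emph{AM-stationary} if
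  $\varepsilon^k\in\nabla f(x^k)+\M(x^k,z^k)$ for some sequences
  $x^k\to\bar x$, $z^k\to0$, $\varepsilon^k\to0$;
\item[(c)] \emph{AM-regular} if $\xi\in\M(\bar x,0)$ whenever
  $\xi^k\in\M(x^k,z^k)$ with $x^k\to\bar x$, $z^k\to0$, $\xi^k\to\xi$.
\end{itemize}
\end{definition}

The method works with the decomposed problem
\begin{equation}\label{PD}
  \min_{x,y}\ f(x)\quad\text{s.t.}\quad G(x)\in C,\ x-y=0,\ y\in D.
\end{equation}
This is the instance of \eqref{P} with variable $w=(x,y)$ and data
\[
  \tilde f(w):=f(x),\quad \tilde G(w):=\big(G(x),\,x-y\big),\quad
  \tilde C:=C\times\{0\},\quad \tilde D:=\X\times D.
\]
Definition~\ref{Def} applies to it, and we write $\tilde\M$ for its
mapping $\M$. Note that
\begin{equation}\label{adj}
  \nabla\tilde f(w)=\big(\nabla f(x),\,0\big),\qquad
  \tilde G'(w)^*(\lambda,\mu)=\big(G'(x)^*\lambda+\mu,\,-\mu\big).
\end{equation}

\section{Algorithm and Convergence}\label{Sec:Alg}

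For $\tau>0$, consider the smooth function
\[
  Q_\tau(x,y,s):=f(x)+\frac\tau2\Big(\|x-y\|^2+\|G(x)-s\|^2\Big),
\]
whose partial gradient is
\begin{equation}\label{grad}
  \nabla_xQ_\tau(x,y,s)
  =\nabla f(x)+\tau G'(x)^*\big(G(x)-s\big)+\tau(x-y).
\end{equation}
The penalty function of \cite{KL} is
$q_\tau(x,y):=\min_{s\in C}Q_\tau(x,y,s)$, the minimum being attained
at each $s\in\Pi_C(G(x))$.

\begin{algorithm}\label{Alg}
(Inexact Penalty Decomposition)
\begin{itemize}
\item[(S.0)] Pick $(x^0,y^0)\in\X\times\X$ and put $k:=0$.
\item[(S.1)] Pick $\tau_k>0$ and $\delta_k\ge0$.
\item[(S.2)] Find $x^{k+1}\in\X$, $y^{k+1}\in\Pi_D(x^{k+1})$, and
  $s^{k+1}\in\Pi_C(G(x^{k+1}))$ with
  \begin{equation}\label{test}
    \big\|\nabla_xQ_{\tau_k}(x^{k+1},y^{k+1},s^{k+1})\big\|\le\delta_k.
  \end{equation}
\item[(S.3)] Increase $k$ by one and return to (S.1).
\end{itemize}
\end{algorithm}

Every infinite run of \cite[Alg.\ 3.1]{KL} is a run of
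Algorithm~\ref{Alg}. Indeed, the minimizers of $q_\tau(x,\cdot)$ over
$D$ are the points of $\Pi_D(x)$. Moreover, for convex $C$ the function
$\frac12\dist_C^2$ has gradient $v-s$ at $v$, where $\Pi_C(v)=\{s\}$
\cite[Cor.\ 12.30]{BC}. Hence \eqref{test} just spells out the test
$\|\nabla_xq_{\tau_k}(x^{k+1},y^{k+1})\|\le\delta_k$ used there.

We first recover \cite[Prop.\ 3.2]{KL}, which concerns possibly
infeasible accumulation points. The main result does not depend on it.

\begin{proposition}
Let $(\bar x,\bar y)$ be an accumulation point of the iterates
$(x^k,y^k)$ of Algorithm~\ref{Alg}, where $\{\delta_k\}$ is bounded and
$\tau_k\to\infty$. If $C$ is convex, then $(\bar x,\bar y)$ is
M-stationary for
\[
  \min_{x,y}\ \tfrac12\dist_C^2\big(G(x)\big)+\tfrac12\|x-y\|^2
  \quad\text{s.t.}\quad (x,y)\in\tilde D.
\]
\end{proposition}

\begin{proof}
Along a subsequence converging to $(\bar x,\bar y)$, the points $s^k$
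are bounded, so we may assume $s^k\to\bar s$. Distance functions are
continuous, hence $\bar s\in\Pi_C(G(\bar x))$ and
$\bar y\in\Pi_D(\bar x)$. Dividing \eqref{test} by $\tau_k$ gives, in
the limit, $G'(\bar x)^*(G(\bar x)-\bar s)+\bar x-\bar y=0$. The
negative gradient of the objective at $(\bar x,\bar y)$ is therefore
$(0,\bar x-\bar y)$. It lies in $\N_{\tilde D}(\bar x,\bar y)$ by
Lemma~\ref{Lem}(a), because
$(\bar x,\bar y)\in\Pi_{\tilde D}(\bar x,\bar x)$.
\end{proof}

The next two theorems form the main result. They contain
\cite[Thms.\ 3.3 and 3.4]{KL}, which are stated for convex $C$ and
$\tau_k\to\infty$.

\begin{theorem}\label{Thm:AM}
Let $\bar w=(\bar x,\bar y)$ be an accumulation point of the iterates
$(x^k,y^k)$ of Algorithm~\ref{Alg}, where $\delta_k\to0$. If $\bar w$ is
feasible for \eqref{PD}, then it is AM-stationary for \eqref{PD}.
\end{theorem}

\begin{proof}
Let $(x,y,s)$ be the triple found in iteration $k$, and put $w:=(x,y)$
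and $z:=(G(x)-s,\,x-y)$. By (S.2),
\[
  (s,0)\in\Pi_{\tilde C}\big(\tilde G(w)\big)
  \qquad\text{and}\qquad w\in\Pi_{\tilde D}(x,x),
\]
with residuals $\tilde G(w)-(s,0)=z$ and $(x,x)-w=(0,x-y)$. So
\eqref{adj}, \eqref{grad}, and Lemma~\ref{Lem}(a) give
\begin{equation}\label{key}
\begin{aligned}
  \big(\nabla_xQ_{\tau_k}(x,y,s),\,0\big)
  &=\nabla\tilde f(w)+\tilde G'(w)^*(\tau_kz)+\tau_k(0,x-y)\\
  &\in\nabla\tilde f(w)+\tilde\M(w,z).
\end{aligned}
\end{equation}
Let $k\to\infty$ along a subsequence on which $w\to\bar w$. The
left-hand side tends to zero by \eqref{test}. So does $z$, since
$\tilde G(\bar w)\in\tilde C$ implies
$\|z\|=\dist_{\tilde C}(\tilde G(w))\le\|\tilde G(w)-\tilde G(\bar w)\|$.
\end{proof}

\begin{theorem}\label{Thm:M}
If the feasible point $\bar w$ in Theorem~\ref{Thm:AM} is AM-regular
for \eqref{PD}, then $\bar w$ is M-stationary for \eqref{PD} and
$\bar x$ is M-stationary for \eqref{P}.
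\end{theorem}

\begin{proof}
Subtract $\nabla\tilde f(w)$ in \eqref{key} and take the same limit.
AM-regularity gives $-\nabla\tilde f(\bar w)\in\tilde\M(\bar w,0)$, the
first claim. By \eqref{adj}, Lemma~\ref{Lem}(b), and $\bar y=\bar x$,
it follows that
\[
  -\nabla f(\bar x)=G'(\bar x)^*\lambda+\mu,\qquad 0=-\mu+\nu
\]
for some $\lambda\in\N_C(G(\bar x))$, $\mu\in\X$, and
$\nu\in\N_D(\bar x)$. Hence $-\nabla f(\bar x)\in\M(\bar x,0)$.
\end{proof}

\begin{remark}
The proof in \cite{KL} takes the second block of the perturbation $z$
to be zero. Read literally, this makes $\N_{\tilde C}(\tilde G(w)-z)$
empty whenever $x\ne y$. Taking for $z$ the whole projection residual
avoids this harmless slip.
\end{remark}

One might hope to shorten the argument further by working with
\eqref{P} alone. The following example shows that both theorems would
then be false.

\begin{example}
Let $\X=\R^2$, $\Y=\R$, $C=\{0\}$, and $D=\R\times T$ with
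$T=\{0\}\cup\{1,\frac12,\frac14,\dots\}$. The $C^1$ function
$h(t):=t^3\sin^2(\pi\log_2|t|)$, $h(0):=0$, vanishes on $T$. Put
\[
  f(x):=x_1,\qquad G(x):=\tfrac12x_2-x_1h(x_2).
\]
For $x\in D$, both $\nabla G(x)$ and $\N_D(x)$ lie in $\{0\}\times\R$,
and $\nabla G(0)=(0,\frac12)$. Thus
$\M(x,z)\subseteq\{0\}\times\R=\M(0,0)$ for all $x$ and $z$. For
\eqref{P}, the origin is therefore AM-regular, but neither M- nor
AM-stationary. Now let $b:=2^{-k}$ and
\[
  x^{k+1}:=(0,\tfrac45b),\quad y^{k+1}:=(0,b),\quad s^{k+1}:=0,\quad
  \tau_k:=\frac{5}{2b\,h(\frac45b)}.
\]
Then $y^{k+1}\in\Pi_D(x^{k+1})$, $\tau_k=16^k\tau_0>0$, and \eqref{grad}
equals
\[
  (1,0)+\tfrac25b\,\tau_k\big(-h(\tfrac45b),\tfrac12\big)
  +\tau_k\big(0,-\tfrac15b\big)=0.
\]
This is a run of Algorithm~\ref{Alg} with $\delta_k=0$ and
$\tau_k\to\infty$ that converges to the origin.
\end{example}

\section{Solution of the Subproblems}\label{Sec:Sub}

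Step (S.2) is realized in \cite[Alg.\ 4.1]{KL} by the following
iteration. We fix $k$ and write $Q:=Q_{\tau_k}$, $q:=q_{\tau_k}$, and
$\delta:=\delta_k$.

\begin{algorithm}\label{Alg:Inner}
(Inexact Alternating Minimization)
\begin{itemize}
\item[(S.0)] Pick $\beta,\gamma\in(0,1)$. Put $(u^0,v^0):=(x^k,y^k)$
  and $\ell:=0$.
\item[(S.1)] Pick $s^\ell\in\Pi_C(G(u^\ell))$ and put
  $g^\ell:=\nabla_xQ(u^\ell,v^\ell,s^\ell)$. If $\|g^\ell\|\le\delta$,
  stop with output $(u^\ell,v^\ell,s^\ell)$.
\item[(S.2)] Pick a self-adjoint positive definite $H_\ell$ and put
  $d^\ell:=-H_\ell g^\ell$. Let $h^\ell$ be the first of the steps
  $h=d^\ell,\beta d^\ell,\beta^2d^\ell,\dots$ with
  \begin{equation}\label{armijo}
    q(u^\ell+h,v^\ell)\le q(u^\ell,v^\ell)+\gamma\langle g^\ell,h\rangle.
  \end{equation}
\item[(S.3)] Put $u^{\ell+1}:=u^\ell+h^\ell$, pick
  $v^{\ell+1}\in\Pi_D(u^{\ell+1})$, increase $\ell$ by one, and return
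  to (S.1).
\end{itemize}
\end{algorithm}

Finite termination is obtained in \cite[Lemmas 4.3 and 4.4,
Prop.\ 4.5]{KL} through three arguments by contradiction. We show
instead that every iteration lowers $q$ by a fixed amount. This is the
classical reasoning for Armijo steps \cite{Ar}, with uniform continuity
in place of a Lipschitz constant.

\begin{proposition}\label{Prop:Inner}
Suppose that $f$ has bounded level sets, that the eigenvalues of all
$H_\ell$ lie in an interval $[c_1,c_2]\subset(0,\infty)$, that
$\delta>0$, and that $v^0\in\Pi_D(u^0)$. Then Algorithm~\ref{Alg:Inner}
is well defined and stops after finitely many iterations with a triple
as required in step (S.2) of Algorithm~\ref{Alg}.
\end{proposition}

\begin{proof}
The function $f$ is bounded below, and the level set
$B:=\{Q\le q(u^0,v^0)\}$ is compact, since $x$, $x-y$, and $G(x)-s$ are
bounded on it. Put $\theta:=c_1\delta/c_2$. By the mean value theorem
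and the uniform continuity of $\nabla_xQ$ on a compact neighborhood of
$B$, there is $\rho>0$ such that
\begin{equation}\label{taylor}
  Q(x+h,y,s)\le Q(x,y,s)+\langle\nabla_xQ(x,y,s),h\rangle
  +(1-\gamma)\theta\|h\|
\end{equation}
for all $(x,y,s)\in B$ and $\|h\|\le\rho$.

Suppose that $(u^\ell,v^\ell,s^\ell)\in B$, as is the case for $\ell=0$,
and that $\|g^\ell\|>\delta$. The eigenvalue bounds give
$\|d^\ell\|\ge c_1\delta$ and
$\langle g^\ell,d^\ell\rangle\le-c_1\|g^\ell\|^2\le-\theta\|d^\ell\|$.
Every trial step thus satisfies $\theta\|h\|\le-\langle g^\ell,h\rangle$.
Since $q\le Q(\cdot,\cdot,s^\ell)$ with equality at $(u^\ell,v^\ell)$,
\eqref{taylor} shows that \eqref{armijo} holds as soon as
$\|h\|\le\rho$. Hence $h^\ell$ exists and
$\|h^\ell\|\ge\min\{c_1\delta,\beta\rho\}$, so that
\[
  q(u^{\ell+1},v^{\ell+1})\le q(u^{\ell+1},v^\ell)
  \le q(u^\ell,v^\ell)-\gamma\theta\min\{c_1\delta,\beta\rho\}.
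\]
In particular, the next triple lies in $B$ again. As $q\ge\inf f$, this
can happen only finitely often. The output has the required properties
by construction.
\end{proof}

The last two hypotheses are tacit in \cite{KL}. For $\delta=0$, finite
termination fails already for $f(x)=\frac12x^2$, $D=\R$, $G=0$,
$C=\{0\}$, $H_\ell=\frac12$, and $u^0=v^0=1$. The condition
$v^0\in\Pi_D(u^0)$ is automatic for $k\ge1$. It can be relaxed to
$v^0\in D$ unless the algorithm stops at $\ell=0$.

\section{Conclusions}\label{Sec:Concl}

The convergence theorem for inexact penalty decomposition reduces to
the identity \eqref{key}, in which both normal vectors are multiples of
projection residuals. Together with the fixed decrease in
Proposition~\ref{Prop:Inner}, this gives the convergence theory of
\cite{KL} by elementary means. Convexity of $C$ plays no role in either
argument, whereas AM-regularity of the decomposed problem cannot be
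replaced by AM-regularity of the original one.

\end{document}
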